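# THE COST OF AN UNKNOWN ERROR VARIANCE IN BANDWIDTH CHOICE

Claude

*Autonomous unpublished manuscript*

We study how closely a data-based bandwidth can approach the minimal risk $R^*$ of a tapered Fourier series estimate when the design is equally spaced and the errors are normal with unknown variance $\sigma^2$. For bounded signal-to-noise ratio and $n^{-1/3}\ll R^*/\sigma^2\ll1$, the minimax expected excess risk is asymptotically $\Gamma/4$ in units of $R^{*2}/\sigma^2$, where $\Gamma>0$ depends only on the taper. With known variance the constant is zero. Rice's selectors based on successive differences, on triples and on the criterion $T$ have constants $\Gamma$, $4\Gamma/3$ and $2\Gamma$. A randomized variance estimate attains the bound. Over Sobolev ellipsoids of order $\alpha\le1$, successive differences give the minimax rate for the excess risk, and knowing the variance improves this rate if and only if $\alpha<(\sqrt3-1)/4$.

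*Key words and phrases.* Nonparametric regression, bandwidth choice, variance estimation, minimax lower bound.

**1. Introduction.** The unbiased risk estimate of Mallows (1973) involves the error variance. To use it for bandwidth choice, Rice (1984) estimated the variance from successive differences or from successive triples. He also considered criteria that need no separate variance estimate, among them generalized cross-validation and his criterion $T$. For a fixed smooth regression function, all of these agree to first order with the rule that uses the true variance. We ask how much must be lost through not knowing the variance, and whether these devices lose more than is necessary.

Suppose that
$$y_j=f(j/n)+\varepsilon_j,\qquad j=0,\dots,n-1,$$
with independent $N(0,\sigma^2)$ errors. The real Fourier coefficients of the data are
$$z_k=\frac1n\sum_j y_j\Big(\cos\frac{2\pi jk}n+\sin\frac{2\pi jk}n\Big)=\theta_k+\frac{\sigma\xi_k}{\sqrt n},\qquad -n/2\le k<n/2,$$
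where the $\xi_k$ are independent standard normal variables. We call $\theta_k^2$ the energy at frequency $k$ and put $\|f\|^2=\sum\theta_k^2$.

Rice's tapered estimate has coefficients $\varphi(k/\lambda)z_k$, where $\lambda\ge0$ is the reciprocal bandwidth and $\lambda=0$ gives the sample mean. We allow two kinds of taper.

- **(K)** $\varphi$ is the Fourier transform of a symmetric probability density $w$ that vanishes outside $[-\frac12,\frac12]$, is largest at $0$, and is absolutely continuous on the line with $w'$ of bounded variation.
- **(S)** $\varphi$ is the indicator of $[-1,1]$, which gives the truncated series.

Case (K) includes the Epanechnikov kernel and the biweight kernel of Rice's simulation. Put $b=(1-\varphi)^2$ and
$$u(\lambda)=\frac1n\sum\varphi(k/\lambda),\qquad v(\lambda)=\frac1n\sum\varphi^2(k/\lambda).$$
The risk and the mean squared residual are
$$R(\lambda)=\sum\theta_k^2\,b(k/\lambda)+\sigma^2v(\lambda),\qquad Q(\lambda)=\sum z_k^2\,b(k/\lambda).$$
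The criteria mentioned above are
$$Q(\lambda)+2\hat\sigma^2u(\lambda)\tag{1.1}$$
and $T(\lambda)=Q(\lambda)/(1-2u(\lambda))$. We use the exact normalized trace $u$, whose counterpart for the kernel estimate is $\lambda w(0)/n$.

A *selector* $\hat\lambda$ is any measurable, possibly randomized, function of the data. As in Rice's simulation, we judge it by comparing $R(\hat\lambda)$ with $R^*=\inf R$. Define
$$X=\frac{R(\hat\lambda)-R^*}{R^{*2}/\sigma^2},\qquad 
\Theta_n=\{(f,\sigma):\ \|f\|\le M\sigma,\ \ r_n^-\le R^*/\sigma^2\le r_n^+\}.$$
Here $M>0$ is fixed, and $r_n^\pm$ are any sequences with
$$n^{1/3}r_n^-\to\infty,\qquad r_n^+\to0,\qquad r_n^+\ge4r_n^-.\tag{1.2}$$
Our main result is that
$$\lim_{n\to\infty}\ \inf_{\hat\lambda}\ \sup_{\Theta_n}EX=\Gamma/4.\tag{1.3}$$
The constant $\Gamma$, defined in Section 2, measures how far apart two optimal bandwidths can be. It equals $1$ in case (S). If $X$ is to be bounded with probability tending to one, the best constant is instead $(\sqrt2-1)\Gamma$.

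These are second order, worst case statements. Condition (1.2) concerns rough functions, for which the optimal fit may use many degrees of freedom. A fixed twice differentiable periodic function has $R^*=O(n^{-4/5})$ and lies outside this range.

The theory for fixed smooth functions was developed further by Härdle, Hall and Marron (1988). The lower bounds of Hall and Marron (1991) and Fan and Marron (1992) concern density estimation, where there is no error variance. Li (1987) proved first order optimality of Mallows' criterion and of generalized cross-validation, and Kneip (1994) gave uniform risk bounds for ordered smoothers.

The closest work is that of Baraud, Giraud and Huet (2009), Arlot and Bach (2009) and Golubev (2011). They prove oracle inequalities with unknown variance, in which estimating the variance contributes additional terms. The first two also prove lower bounds on the size of a workable penalty. We know of no earlier bound showing that an additional term is unavoidable for every bandwidth selector, or giving its constant. The device of hiding part of the noise in the regression function comes from lower bounds for variance estimation; see Wang, Brown, Cai and Levine (2008).

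Section 2 proves the lower bounds. Section 3 attains them, evaluates Rice's selectors and treats Sobolev ellipsoids. Section 4 finds the constants of AIC, generalized cross-validation and related criteria for the truncated series.

**2. A lower bound.** After a maximal inequality, we construct risk functions with two widely separated minima of nearly equal height. Theorem 2.1 shows that the data cannot reveal which minimum is lower.

By rescaling we take $\sigma=1$ unless stated otherwise. The letters $c,C$ denote positive constants, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable, $2\le p<\infty$.

Let $\kappa_1=\int\varphi$ and $\kappa_2=\int\varphi^2$, so that $0<\kappa_2\le\kappa_1$. Since $\varphi$ has bounded variation, tends to $1$ at $0$, and is $O(t^{-2})$,
$$\begin{gathered}
|u(\lambda)-\kappa_1\lambda/n|+|v(\lambda)-\kappa_2\lambda/n|\le C(n^{-1}+\lambda^2/n^2),\\
v(\lambda)\ge c\min\{(1+\lambda)/n,1\},\qquad |u|\le Cv\le CR.
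\end{gathered}\tag{2.1}$$
With $\underline b(s)=\inf_{t>s}b(t)\le1$, we also have
$$\int_0^\infty\big(\underline b(s)^{-1/2}+s^{1/2}\big)\,|db(s)|<\infty.\tag{2.2}$$
In case (K) this follows from $|b'(s)|\le C\min(s^3,s^{-2})$ and $\underline b(s)\ge c\min(s^4,1)$. In case (S), $db$ is a unit mass at $1$.

Writing $\chi=n^{-1}\sum\xi_k^2$, we have
$$Q=R+\chi-2u+\Delta_1+\Delta_2,\tag{2.3}$$
where
$$\Delta_1=\frac2{\sqrt n}\sum\theta_k\xi_kb(k/\lambda),\qquad \Delta_2=\frac1n\sum(\xi_k^2-1)(b(k/\lambda)-1).$$
The following bound is of the kind given by Kneip (1994). Its proof uses summation by parts, as in Rice's Theorem 2.1.

LEMMA 2.1. *Let $\bar r\ge R^*$ and $\eta=\sup_\lambda(|\Delta_1|+|\Delta_2|)/\max(R,\bar r)$. Then $\|\eta\|_p\le C_p(n\bar r)^{-1/2}$.*

PROOF. Use $b(k/\lambda)=\int1\{|k|>s\lambda\}\,db(s)$. The inequalities of Minkowski and Doob, together with (2.2), give
$$\Big\|\sup_{\lambda\ge\lambda_0}|\Delta_1|\Big\|_p\le\frac{C_p}{\sqrt n}\int\Big(\sum_{|k|>s\lambda_0}\theta_k^2\Big)^{1/2}|db(s)|\le C_p\sqrt{R(\lambda_0)/n},$$
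since the inner sum is at most $R(\lambda_0)/\underline b(s)$. In the same way,
$$\Big\|\sup_{\lambda\le\lambda_0}|\Delta_2|\Big\|_p\le\frac{C_p}n\int\min(1+2s\lambda_0,n)^{1/2}|db(s)|\le C_p\sqrt{v(\lambda_0)/n}.$$
Let $\lambda_0$ tend within $\{R\le x\}$ to the infimum of that set in the first bound, and to its supremum in the second. It follows that the supremum of $|\Delta_1|+|\Delta_2|$ over $\{R\le x\}$ has norm at most $C_p\sqrt{x/n}$. Take $x=2^{j+1}\bar r$, divide by $2^j\bar r$, and sum over $j\ge0$. ∎

Unless another value is specified, $\bar r=R^*$. By (1.2), $\|\eta\|_p=o(R^*)$ uniformly on $\Theta_n$.

We now define $\Gamma$. A *profile* is a function
$$\rho(\ell)=\sum_{k=1}^m a_k\,b(ks/\ell)+\kappa_2\ell,\qquad \ell\ge0,$$
with $m<\infty$, $a_k\ge0$, $s>0$ and $b(\infty)=1$. Profiles approximate rescaled risk functions. If $\rho$ is a profile, so is $c\rho(\ell/c)$. Put
$$\Gamma=\lim_{\epsilon\downarrow0}\ \sup\big\{\kappa_1|\ell_2-\ell_1|:\ \rho\text{ a profile},\ \inf\rho=1,\ \rho(\ell_1),\rho(\ell_2)\le1+\epsilon\big\}.$$

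Let $t_*$ maximize $t(1-b(t))$, and let $G=1-b(t_*)>0$. The profile $b(s/\ell)+\kappa_2\ell$ with $s=t_*G/\kappa_2$ attains its minimum $1$ at both $0$ and $G/\kappa_2$. Since every profile is at least $\kappa_2\ell$,
$$G\kappa_1/\kappa_2\le\Gamma\le\kappa_1/\kappa_2.$$
Thus $\Gamma=1$ in case (S). For the biweight kernel these bounds are about $0.99$ and $1.31$.

The definition permits approximate ties and flat stretches. The next lemma replaces them by an exact tie with a hump between the minima.

LEMMA 2.2. *For $0<\gamma<\Gamma$ there are a profile $\rho$ and points $0<\ell^-<\ell^+$ such that $\kappa_1(\ell^+-\ell^-)>\gamma$ and*
$$\inf_{[0,\ell^-]}\rho=\inf_{[\ell^+,\infty)}\rho=1<\inf_{[\ell^-,\ell^+]}\rho.$$

PROOF. Put $L=2/\kappa_2$ and $\epsilon=(\Gamma-\gamma)/(4\kappa_1)$. The integral $I_\nu=\int_0^\infty t^\nu(1-b(t))\,dt$ equals $\kappa_1-\kappa_2/2>0$ at $\nu=0$. Fix $\nu\in(0,1)$ with $I_\nu>0$.

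By strict concavity there is $\omega\in(0,1)$ with the following property. Whenever $0\le\ell_1<\ell_2\le L$, the function $-\ell^{1+\nu}$ exceeds its chord over $[\ell_1,\ell_2]$ by at least $4\omega$ on $[\ell_1+\epsilon,\ell_2-\epsilon]$. For $S$ large enough there is a constant $C_S$ such that
$$\Big|I_\nu^{-1}\int_0^S t^\nu b(t/\ell)\,dt-C_S+\ell^{1+\nu}\Big|\le\omega/2,\qquad0\le\ell\le L.\tag{2.4}$$

For small $\delta>0$ choose a profile $\rho_0$ with infimum $1$, and points $\ell_1<\ell_2$, such that $\rho_0(\ell_i)\le1+\delta\omega$ and $\kappa_1(\ell_2-\ell_1)>\Gamma-\kappa_1\epsilon$. Then $\ell_2\le L$. Put $\ell^-=\ell_1+\epsilon$ and $\ell^+=\ell_2-\epsilon$, so that $\kappa_1(\ell^+-\ell^-)>\gamma+\kappa_1\epsilon$.

Replace the first term of (2.4) by a Riemann sum $B(\ell)$ on a refinement of the frequency grid of $\rho_0$. The integrands have uniformly bounded variation, so the error can be made less than $\omega/2$ for all $\ell$. Then $\rho_1=\rho_0+\delta B$ is a profile with $\rho_1\ge1$ and $\rho_1(\ell_i)\le1+C\delta$, where $C$ does not depend on $\delta$. On $[\ell^-,\ell^+]$ it exceeds its chord over $[\ell_1,\ell_2]$ by at least $-\delta\omega+2\delta\omega=\delta\omega$.

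For $|\beta|\le\sqrt\delta$, the function $\rho_1+\beta\ell$ is $1+O(\sqrt\delta)$ times a profile and has infimum $1+O(\sqrt\delta)$. It has the same chord property, so it exceeds its infimum by at least $\delta\omega$ on $[\ell^-,\ell^+]$.

Take $\delta$ so small that $C\delta<\epsilon\sqrt\delta$. At $\beta=\sqrt\delta$, the value at $\ell_1$ is below the infimum over $[\ell^+,\infty)$. At $\beta=-\sqrt\delta$, the value at $\ell_2$ is below the infimum over $[0,\ell^-]$. By continuity the two infima agree for some intermediate $\beta$. Rescaling to a profile with infimum $1$ multiplies $\ell^\pm$ by $1+O(\sqrt\delta)$, which proves the lemma for small $\delta$. ∎

LEMMA 2.3. *Fix $0<\gamma<\Gamma$ and $0\le h<1$. Let $r=r_n\to0$, $nr\to\infty$ and $e=e_n=o(r)$. For large $n$ there are a function $f$ and intervals $A^-,A^+\subset[0,Cnr]$ with the following properties, where $c,C$ depend only on $\gamma,h,\varphi$.*

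(a) *$R^*\sim r$. The function has energy $hr$ at frequency $-\lfloor n/2\rfloor$. Its remaining energy is at most $Cr$ and lies at frequencies $|k|\le Cnr$.*

(b) *$R\ge R^*+cr$ outside $A^-\cup A^+$.*

(c) *If $\lambda\in A^-$ and $\lambda'\in A^+$, then $u(\lambda')-u(\lambda)\ge(1-h)\gamma r$ and $v(\lambda')-v(\lambda)\ge cr$.*

(d) $\inf_{A^+}R-\inf_{A^-}R=e$.

PROOF. Take the profile of Lemma 2.2, with coefficients $a_k$ and spacing $s$. Choose $N\sim(1-h)nr$ so that $sN$ is an integer. For $a\in[\frac12,2]$, place energy $aa_kN/n$ at frequency $ksN$, $1\le k\le m$, and energy $hr$ at $-\lfloor n/2\rfloor$. By (2.1),
$$R(N\ell)/r\to h+(1-h)\{a\rho(\ell)+(1-a)\kappa_2\ell\}\tag{2.5}$$
uniformly in $a$ and in bounded $\ell$.

Choose $L>\ell^+$ so large that $\rho(\ell)>2$ and $v(N\ell)>2r$ for $\ell>L$. Let $A^-=[0,N\ell^-]$ and $A^+=[N\ell^+,NL]$. For fixed $a\ne1$, the limit of $(\inf_{A^+}R-\inf_{A^-}R)/r$ is nonzero and has the sign of $1-a$. The difference is continuous in $a$, so (d) holds for some $a=a_n\to1$. Now (2.5) gives (a) and (b), and (2.1) gives (c). ∎

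THEOREM 2.1. *Assume (K) or (S), and (1.2). For every sequence of selectors and every $x<(\sqrt2-1)\Gamma$,*
$$\liminf_n\sup_{\Theta_n}EX\ge\Gamma/4,\qquad \liminf_n\sup_{\Theta_n}P(X>x)\ge\tfrac12.$$

PROOF. Take $f$ from Lemma 2.3 with $h=0$ and $e>0$. Let $\tau>0$ satisfy $\tau=O(r)$ and $(nr)^{-1/2}=O(\tau)$. We compare two models. The first has parameters $(f,1)$. The second has variance $1-\tau$ and random coefficients $\theta_k+\sqrt{\tau/n}\,\zeta_k$, where the $\zeta_k$ are standard normal and independent of each other and of the errors.

The data have exactly the same marginal law in the two models. Hence $p_n=P(\hat\lambda\in A^-)$ is the same in both. In the first model,
$$R(\lambda)-R^*\ge e\qquad(\lambda\notin A^-).\tag{2.6}$$
In the second, the risk function given $\zeta$ is
$$R_1=R+\tau(\chi'-2u)+\sqrt\tau\Delta_1'+\tau\Delta_2',$$
where primes indicate that $\zeta$ replaces $\xi$. By Lemma 2.1, the last two terms are $o_p(\tau)R$ uniformly in $\lambda$. Since $|u|\le CR$, we get $R_1^*=(r+\tau)(1+o_p(1))$. Comparing any $\lambda\in A^-$ with a near minimizer of $R$ on $A^+$, and using (c) and (d), gives
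$$\inf_{A^-}R_1-R_1^*\ge2\tau\gamma r-e-o_p(\tau r).\tag{2.7}$$

Now put $r=1.2\,r_n^-$, $e=2t_0\gamma r^2$ and $\tau=t_1r$, with $0<t_0<t_1\le2$. The first parameter lies in $\Theta_n$, and the second does so with probability tending to one. Up to terms $o_p(1)$, we have shown that
$$X\ge2t_0\gamma\ \text{ on }\{\hat\lambda\notin A^-\}\text{ in the first model},$$
$$X\ge\frac{2(t_1-t_0)\gamma}{(1+t_1)^2}\ \text{ on }\{\hat\lambda\in A^-\}\text{ in the second}.$$

With $t_0=\frac12$ and $t_1=2$, it follows that
$$\sup_{\Theta_n}EX\ge\gamma\max(1-p_n,\,p_n/3)-o(1)\ge\gamma/4-o(1).$$
With $t_0=(\sqrt2-1)/2$ and $t_1=\sqrt2$, both lower bounds equal $(\sqrt2-1)\gamma$, and one of the two events has probability at least $\frac12$. Let $\gamma\uparrow\Gamma$. ∎

**3. Choice of the variance estimate.** We show that suitable variance estimates in (1.1) attain both bounds of Theorem 2.1, and then compare them with Rice's proposals.

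All criteria are minimized globally over $\Lambda_n=[0,c_0n]$. The fixed constant $c_0>0$ is small enough that $|u|\le\frac14$ on $\Lambda_n$ for large $n$. When $R^*\to0$, (2.1) shows that a minimizer $\lambda^*$ of $R$ is $O(nR^*)$ and so lies in $\Lambda_n$.

By (2.3), criterion (1.1) equals
$$\chi+R+2(\hat\sigma^2-1)u+\Delta_1+\Delta_2.\tag{3.1}$$
Let $\omega=C|\hat\sigma^2-1|+\eta$ and $D=R(\hat\lambda)-R^*$. Comparing $\hat\lambda$ with $\lambda^*$ gives $D\le\omega(D+2\bar r)$. Thus $D\le4\omega\bar r$ if $\omega\le\frac12$. Since $R$ is bounded when $\|f\|\le M$, we have in all cases
$$R(\hat\lambda)-R^*\le4\omega\bar r+C_m\omega^m\qquad\text{for every }m\ge1.\tag{3.2}$$

To bound a supremum over $\Theta_n$, it suffices to take an arbitrary sequence of parameters and pass to subsequences. For such a sequence write $r=R^*$. If $\|\hat\sigma^2-1\|_p=O(r)$ for all $p$, then (3.2) with $m=2$ shows that $X$ is bounded in every $L^p$.

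Let $J=J_n$ satisfy $J/(nr)\to\infty$. Then $b(k/\lambda^*)\to1$ uniformly for $|k|>J$, so we may assume that
$$r^{-1}\sum_{|k|>J}\theta_k^2\to h\in[0,1].\tag{3.3}$$
High frequency energy biases an estimate of the variance. The next lemma shows that it also draws the competing bandwidths closer together, relative to the minimal risk.

LEMMA 3.1. *Under (3.3), if $R(\lambda_n)\sim R(\lambda_n')\sim r$, then*
$$\limsup|u(\lambda_n)-u(\lambda_n')|/r\le(1-h)\Gamma.$$

PROOF. Consider the profile
$$\rho_n(\ell)=r^{-1}\sum_{0<|k|\le J}\theta_k^2\,b\big(k/(nr\ell)\big)+\kappa_2\ell.$$
By (2.1), $R(nr\ell)/r=\rho_n(\ell)+h+o(1)$ uniformly for bounded $\ell$, and the points $\lambda_n/(nr)$ and $\lambda_n'/(nr)$ are bounded. Therefore $\inf\rho_n$ and the values of $\rho_n$ at these two points all tend to $1-h$. If $h<1$, rescale $\rho_n$ to have infimum $1$ and apply the definition of $\Gamma$. If $h=1$, both points tend to zero because $\rho_n(\ell)\ge\kappa_2\ell$. In either case (2.1) completes the proof. ∎

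LEMMA 3.2. *Under (3.3) there are a subsequence and a measure $\mu$ on the line, of mass at most $2(1-h)\Gamma$, with the following property. If $(\hat\sigma^2-1)/r$ tends to a constant $\delta$ in every $L^p$, then along this subsequence the minimizer of (1.1) satisfies*
$$X\le g(\delta)+o_p(1),\qquad\limsup EX\le g(\delta).$$
*Here, with $I(\delta)$ the closed interval between $0$ and $\delta$,*
$$g(\delta)=\int_{I(\delta)}|x|\,\mu(dx)\le2(1-h)\Gamma|\delta|.\tag{3.4}$$

PROOF. Define the concave functions
$$m_n(\delta)=\min_{\lambda\in\Lambda_n}\Big\{\frac{R(\lambda)-r}{r^2}+\frac{2\delta u(\lambda)}r\Big\},\qquad m_n(0)=0.$$
For bounded $\delta$, every minimizer satisfies $R-r\le Cr(R+r)$. Hence $R\sim r$ and $u=O(r)$ there. The slope of a chord of $m_n$ lies between the values of $2u/r$ at minimizers for its two endpoints. A subsequence of $m_n$ therefore converges locally uniformly to a concave function $m$. By Lemma 3.1, any two slopes of $m$ differ by at most $2(1-h)\Gamma$. Let $\mu=-m''$.

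By (3.2), $R(\hat\lambda)/r\to_p1$. Since $\eta=o_p(r)$, (3.1) gives
$$X+2\delta u(\hat\lambda)/r=m(\delta)+o_p(1).$$
For $\epsilon>0$ we also have $X+2(\delta+\epsilon)u(\hat\lambda)/r\ge m(\delta+\epsilon)-o(1)$. Subtracting and letting $\epsilon\downarrow0$ shows that $2u(\hat\lambda)/r\ge m'(\delta+)-o_p(1)$. For $\delta\ge0$ it follows that
$$X\le m(\delta)-\delta m'(\delta+)+o_p(1)=g(\delta)+o_p(1).$$
For $\delta<0$ use the left derivative. The bound on $EX$ follows because $X$ is bounded in $L^2$. ∎

We need two facts about variance estimates. First, if the weights $q_k\ge0$ are bounded and sum to $n$, then
$$\Big\|\sum q_kz_k^2-1-\sum q_k\theta_k^2\Big\|_p=O(n^{-1/2}).\tag{3.5}$$
Second, $T_0=\min_{\Lambda_n}T$ satisfies
$$\|T_0-1-r\|_p=o(r).\tag{3.6}$$
To prove (3.6), write $T-1=(R+\Delta_1+\Delta_2+\chi-1)/(1-2u)$. Evaluation at $\lambda^*$ gives
$$T_0-1\le r(1+\eta)(1+Cr)+2|\chi-1|.$$
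If $\eta\le1$, the inequalities $\frac12\le1-2u\le1+CR$ give
$$T_0-1\ge(1-\eta)r/(1+Cr)-2|\chi-1|.$$
If $\eta>1$, then $T_0-1-r\ge-2\eta$ because $T_0\ge0$. Since $\eta$ and $\chi-1$ are $o(r)$ in $L^p$, (3.6) follows.

Let $V$ be the average of $nz_k^2$ over $|k|>n\sqrt{r_n^+}$, and put
$$\hat\sigma_t^2=V-t(T_0-V).\tag{3.7}$$
The correction allows for the possibility that some of the apparent noise belongs to $f$.

THEOREM 3.1. *Assume (K) or (S), and (1.2). Let $\hat\lambda$ minimize (1.1) with the estimate (3.7).*

(i) *If $t=(\sqrt2-1)/2$, then $\sup_{\Theta_n}P(X>x)\to0$ for every $x>(\sqrt2-1)\Gamma$.*

(ii) *If $t=\max(U,0)$, where $U$ is uniform on $[-1,1]$ and independent of the data, then $\sup_{\Theta_n}EX\to\Gamma/4$.*

PROOF. Take $J=n\sqrt{r_n^+}$ in (3.3), and put $a=1-h$. For fixed $t$, (3.5) and (3.6) show that Lemma 3.2 applies with $\delta=h-ta$. Thus
$$g(\delta)\le2\Gamma a\,|1-(1+t)a|\le\Gamma\max\Big\{\frac1{2(1+t)},\,2t\Big\}.$$
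Both entries of the maximum equal $\sqrt2-1$ at $t=(\sqrt2-1)/2$. This proves (i).

For (ii) we may assume $a>0$, since otherwise $\mu=0$. If $x>h$, then $x\notin I(h-ta)$. If $0<x\le h$, then
$$P\{x\in I(h-ta)\}=P\{t\le(h-x)/a\}\le\frac12+\frac{h-x}{2a}=\frac{1-x}{2a}.$$
If $x<0$, the probability is $(a-h-|x|)_+/(2a)$. For every $x\neq0$ it is therefore at most $(1-|x|)_+/(2a)$.

By (3.2), $E(X\mid t)$ is bounded uniformly in $n$ and $t$. The subsequence and the measure in Lemma 3.2 do not depend on $t$. Fatou's lemma and Fubini's theorem now give
$$\limsup EX\le\int\frac{|x|(1-|x|)_+}{2a}\,\mu(dx)\le\frac1{8a}\cdot2a\Gamma=\frac\Gamma4.$$
Together with Theorem 2.1, this proves (ii) and (1.3). ∎

REMARK. In case (K), Theorems 2.1 and 3.1 remain true, for the same classes and selectors, if $X$ is computed from the risk $R^\circ$ of the unmodified circular kernel estimate. Its multipliers are $\sum_j\varphi((k+jn)/\lambda)$, so
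$$|\sqrt{R^\circ}-\sqrt R|\le C(\lambda/n)^2.$$
Its diagonal weight gives $R^\circ\ge(w(0)\lambda/n)^2$. If either risk is $O(r)$, it follows that both are, that $\lambda/n=O(r)$, and that they differ by $O(r^{5/2})=o(r^2)$. This transfers the bounds in probability, and hence the proof of Theorem 2.1. For Theorem 3.1(ii), use also $R^\circ\le R+CR^{5/2}$ on $\Lambda_n$ and the moment bounds on $X$.

We turn to Rice's variance estimates, which with indices taken modulo $n$ are
$$\hat\sigma^2_{\rm diff}=\frac1{2n}\sum(y_{j+1}-y_j)^2,\qquad
\hat\sigma^2_{\rm trip}=\frac1{6n}\sum(y_{j+1}-2y_j+y_{j-1})^2.$$
Say that a rule *has constant* $K$ if $\sup_{\Theta_n}EX\to K$ and $K$ is also the infimum of those $x$ for which $\sup_{\Theta_n}P(X>x)\to0$.

THEOREM 3.2. *Assume (K) or (S), and (1.2). The minimizer of (1.1) has constant $0$ with the true variance, $\Gamma$ with $\hat\sigma^2_{\rm diff}$, and $4\Gamma/3$ with $\hat\sigma^2_{\rm trip}$. The minimizer of $T$ has constant $2\Gamma$.*

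PROOF. For the true variance use Lemma 3.2 with $\delta=0$.

The identity $Q+2T_0u-T_0=(1-2u)(T-T_0)$ shows that minimizing $T$ is the same as using $\hat\sigma^2=T_0$ in (1.1). By (3.6), $\delta=1$, and (3.4) is at most $2\Gamma$.

The other two estimates have the form (3.5), with
$$q_k=1-\cos(2\pi k/n)\quad\text{and}\quad q_k=\tfrac23\big(1-\cos(2\pi k/n)\big)^2.$$
These weights are bounded by $\bar q=2$ and $\bar q=8/3$, respectively, and tend to $\bar q$ at the highest frequency. Take $J=nr^{3/4}$. Frequencies $|k|\le J$ contribute $O(r^{3/2})$ to $\sum q_k\theta_k^2$. Along a subsequence, therefore, $0\le\delta\le\bar qh$, and (3.4) is at most $2\bar qh(1-h)\Gamma\le\bar q\Gamma/2$.

To see that these bounds are attained, use Lemma 2.3 with $r=2r_n^-$. For $T$ take $h=0$, with $\delta=1$. For the other two rules take $h=\frac12$, which gives $\delta=\bar q/2$. Let $e=-xr^2$, where $0<x<2\delta(1-h)\gamma$. Then $A^+$ contains the optimum. By (3.2) and (b), $\hat\lambda\in A^-\cup A^+$ with probability tending to one. But by (c) and (d), the infimum of (3.1) over $A^+$ exceeds that over $A^-$ by at least
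$$\{2\delta(1-h)\gamma-x-o_p(1)\}r^2.$$
Thus $\hat\lambda\in A^-$ with probability tending to one, and $X\ge x-o_p(1)$. Let $x$ and $\gamma$ increase to their limits. ∎

Successive differences thus lose a factor of four in expectation. They do give the best rate over the ellipsoids
$$\mathcal F_\alpha=\Big\{f:\ \sum(1+|k|)^{2\alpha}\theta_k^2\le1\Big\}.$$

THEOREM 3.3. *Assume (K) or (S). Let $0<\alpha\le1$ and $r_\alpha=n^{-2\alpha/(2\alpha+1)}$. The minimax value of $ER(\hat\lambda)-R^*$ over $\mathcal F_\alpha$ has exact order*
$$r_\alpha\,n^{-1/(4\alpha+2)}\quad\text{if }\sigma=1\text{ is known},$$
$$r_\alpha\big(n^{-1/(4\alpha+2)}+n^{-2\alpha}\big)\quad\text{if }\sigma^2\in[\tfrac12,1]\text{ is unknown}.$$
*These orders differ if and only if $\alpha<(\sqrt3-1)/4$. The second is attained by (1.1) with $\hat\sigma^2_{\rm diff}$. It is not attained by $T$ when $\alpha<\frac14$.*

PROOF. Since $b(t)\le C|t|^{2\alpha}$, we have $R^*\le R(nr_\alpha)\le Cr_\alpha$. For successive differences, $\sum q_k\theta_k^2\le Cn^{-2\alpha}$. Both upper bounds now follow from Lemma 2.1, (3.5) and (3.2), with $\bar r=Cr_\alpha$ and $m$ large. The threshold is the positive root of $2\alpha=1/(4\alpha+2)$.

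For the lower bounds use Lemma 2.3 with $h=0$ and $r=c_1r_\alpha$. By (a), $\sum(1+|k|)^{2\alpha}\theta_k^2\le\frac18$ if $c_1$ is small.

First take $e=0$, $\sigma=1$ and $\beta=(nr)^{-1/2}$. The functions $f_\pm=(1\pm\beta)^{1/2}f$ belong to $\mathcal F_\alpha$ and have risks $(1\pm\beta)R\mp\beta v$. By (b) and (c), the excess risk is at least $c\beta r$ on $A^-$ under $f_+$, and off $A^-$ under $f_-$. Since $n\|f_+-f_-\|^2=O(1)$, the total variation distance between the two normal laws is bounded away from one. This gives the lower bound $c\beta r$ in both problems.

Next let $\alpha<(\sqrt3-1)/4$. Use the two models of Theorem 2.1 with $\tau=n^{-2\alpha}/16$ and $e=\tau\gamma r$. The conditions on $\tau$ hold. The random perturbation has squared ellipsoid norm at most $\chi'/16$, so the perturbed function lies in $\mathcal F_\alpha$ with probability tending to one. By (2.6) and (2.7), the maximum expected excess risk is at least $(\frac12-o(1))\tau\gamma r$.

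Finally, if $\alpha<\frac14$, then $nr^3\to\infty$. The example for $T$ in Theorem 3.2 then applies and gives excess risk of order $r_\alpha^2$, which exceeds both displayed orders. ∎

**4. An example.** For the truncated series, $\Gamma=1$, and we can evaluate all five of the multiplicative criteria listed in Section 3 of Rice (1984). Each has the form $Q\,\Xi(u)$, where
$$\Xi(u)=1+2u+\beta u^2+O(u^3).\tag{4.1}$$

THEOREM 4.1. *Assume (S), (1.2) and (4.1), and let $c_0$ be sufficiently small, depending on $\Xi$. The minimizer of $Q\,\Xi(u)$ over $\Lambda_n$ has constant*
$$\max_{[0,1]}\psi-\min_{[0,1]}\psi,\qquad\psi(x)=2x+(\beta-4)x^2.$$

PROOF. Here $0<u=v\le R$. With $\omega=\eta+|\chi-1|$, (2.3) gives
$$Q\,\Xi(u)-\chi=R+2uR+(\beta-4)u^2+O\big(R(u^2+\omega)\big).\tag{4.2}$$
If $c_0$ and $\omega$ are below a small constant, the right side lies between $R/2$ and $2R$. Then $R(\hat\lambda)\le4r$, and (4.2) gives $R(\hat\lambda)-r\le Cr(r+\omega)$. For larger $\omega$ the excess risk is at most $C\omega^2$. Thus $X$ is bounded in every $L^p$.

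Where $R\sim r$, the right side of (4.2) is $R+r^2\psi(u/r)+o_p(r^2)$, and $0\le u/r\le1+o(1)$. Comparing $\hat\lambda$ with $\lambda^*$ proves the upper bound.

Conversely, let $r=2r_n^-$ and fix $0<x_1<x_2<1$ with $\psi(x_1)\ne\psi(x_2)$. Choose integers $k_i\sim x_inr/2$. Place energies
$$2r,\qquad 2(k_2-k_1)/n-e,\qquad(1-x_2)r$$
at frequencies $k_1$, $k_2$ and $-\lfloor n/2\rfloor$, where $e=O(r^2)$. Then $R(k_2)-R(k_1)=e$ and $R(k_i)\sim R^*\sim r$. The risk exceeds $2r$ below $k_1$, and it increases by $2/n$ at each positive integer of $\Lambda_n$ other than $k_1,k_2$. Hence, with probability tending to one, $\hat\lambda$ lies to the right of one of the $k_i$ at distance $o_p(nr)$.

Take $|e|=xr^2$ with $0<x<|\psi(x_2)-\psi(x_1)|$, and give $e$ the sign of $\psi(x_1)-\psi(x_2)$. By (4.2), the criterion selects the neighborhood with the smaller value of $\psi$, which is the one with the larger risk. Thus $X\ge x-o_p(1)$. Taking the supremum over $x,x_1,x_2$ completes the proof. ∎

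Table 1 collects the results for this example.

TABLE 1. *Limit of $\sup_{\Theta_n}EX$ for the truncated series.*

| Rule | $\beta$ | Limit |
|---|---|---|
| (1.1) with known variance | | $0$ |
| Theorem 3.1(ii), minimax | | $1/4$ |
| AIC, $\Xi=e^{2u}$ | 2 | $1/2$ |
| Final prediction error, $\Xi=(1+u)/(1-u)$ | 2 | $1/2$ |
| Generalized cross-validation, $\Xi=(1-u)^{-2}$ | 3 | $1$ |
| (1.1) with successive differences | | $1$ |
| (1.1) with triples | | $4/3$ |
| $T$, $\Xi=(1-2u)^{-1}$ | 4 | $2$ |
| Shibata's criterion, $\Xi=1+2u$ | 0 | $9/4$ |

Since $\psi(\frac12)-\psi(0)=\beta/4$ and $\psi(\frac12)-\psi(1)=2-3\beta/4$, every criterion of the form (4.1) has constant at least $\frac12$. For the truncated series, no such criterion attains either bound of Theorem 2.1.

Successive differences do better than triples here, as they did in Rice's simulation. The criterion $T$, which did best there on one smooth function, has eight times the minimax constant, because it favors the smoother of two nearly tied fits too strongly. We have not treated nonnormal errors or unequally spaced designs.
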